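# The Price of Refinement: Conformal Regret Calibration Against Residual Uncertainty Sets of Every Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal robust optimization certifies a decision through an uncertainty set, and the certificate depends on the shape of that set. We ask how closely $n$ observations can match the best minimax-regret certificate over all residual sets. We consider a fixed predictor, i.i.d. data from an arbitrary distribution, and convex programs with finite optimal values and linear objective uncertainty in $\mathbb R^d$, $d\ge2$. The procedure has miscoverage $\alpha<1/2$ and the benchmark has miscoverage $\beta<\alpha$, both fixed. Learned residual sets and reflected Fenchel–Young sets have no finite competitive factor at any sample size. We introduce a conformal score that attains factor $O(\sqrt d)$ from $O(d)$ observations, and we prove lower bounds for all procedures. The optimal worst-case factor is infinite for $n\le cd$, equals $(\frac12+o(1))\sqrt d$ for $d\ll n\le cd^{3/2}$, and is $\Theta(\sqrt d)$ for every polynomial $n\ge Cd$. It stays bounded in $d$ exactly when $n$ grows at least exponentially. As $n\to\infty$, it tends to exactly $2-1/(d+1)$, provided that $\alpha-\beta<(1-\beta)/(d+1)$. Polynomially many convex programs give factor $O(\sqrt d)$ when $\beta=O(\log d/d)$, whereas any finite factor is NP-hard for fixed $\beta>0$.

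## 1 Introduction

A predict-then-optimize (PTO) system forecasts an objective and acts on the forecast. Conformal robust optimization surrounds the forecast with a calibrated set and protects the decision against that set (Johnstone & Cox, 2021; Sun et al., 2023; Patel et al., 2024). Every shape can be calibrated to the desired coverage, so coverage does not tell us which shape to use.

Anonymous (2026), extending Zhao et al. (2026), separates two tasks: certifying the regret of the nominal decision, and refining that decision. Calibrating regret directly performs the first task. Under regularity conditions, however, the resulting set is *self-centering*, meaning that its minimax-regret decision is the nominal one. Their reflected Fenchel–Young (FY) score lets the decision move. They note that the resulting certificate need not improve on direct calibration. It remains open how good a certificate refinement can reach.

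We compare with the best residual set, chosen with full knowledge of the distribution. Three difficulties arise. Even convex sets form a class of infinite VC dimension. Residuals may depend on the context, so a decision that is safe against past residuals may be unsafe against the residual of its own context. Finally, an arbitrarily small enlargement of a set can raise its minimax regret from zero to any value.

We therefore learn the decision at the center of a regret sublevel set, and calibrate only the threshold. This works because the *difference* between two regret functions is affine in the residual, so a few scenarios control it. Our contributions are as follows.

1. **Limits of existing scores.** For $d\ge2$ and $\alpha<1/2$, no rule that outputs a residual set has a certificate within a finite factor of the best residual set. Exact-regret and reflected FY sets fail as well.
2. **An oracle inequality over all shapes.** A scenario-centered score has finite-sample validity under exchangeability. For i.i.d. data and fixed coverage slack $\alpha-\beta$, it is $O(\sqrt d)$-competitive from $O(d)$ observations. The only condition on the convex program is that its optimal values are finite.
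3. **The optimal factor.** For $d\ge2$ and fixed $\beta<\alpha<1/2$, one matrix parameter determines the optimal factor at every sample size. The bounds agree up to a factor of two, a constant rescaling of $n$, and a shift of $d$ by one. We obtain the leading constant $\frac12\sqrt d$ for $d\ll n\le cd^{3/2}$ and, for small slack, the exact limit $2-1/(d+1)$.

**Related work.** Several methods learn uncertainty sets from downstream loss (Hong et al., 2021; Yeh et al., 2025), and Kiyani et al. (2025) characterize optimal sets through the conditional distribution. The closest oracle inequalities are those of Bao et al. (2025) and Chen et al. (2026). They concern decision cost and have vanishing additive error. They require score classes of bounded complexity, together with density and Lipschitz conditions. Gao et al. (2025) use ellipsoids to compete in *volume* with well-conditioned convex sets, despite their infinite VC dimension. Theorem 1 shows that outputting a residual set cannot give such a guarantee for regret. To our knowledge, the optimal factor against all residual sets has not been studied.

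Scenario guarantees treat a fixed program (Calafiore & Campi, 2005), and residual-based sample averages typically assume errors independent of the context (Kannan et al., 2022). Deterministic approximation results include the midpoint rule for regret (Kasperski & Zieliński, 2006) and scenario reduction (Goerigk & Khosravi, 2022).

We use sample compression (Littlestone & Warmuth, 1986), local search for optimal designs (Madan et al., 2019; Bhaskara et al., 2023), and the rank bound of Alon (2009). Barvinok (2014) studies the related approximation of convex bodies by few points. Our balanced center is a regret analogue of the $d/(d+1)$ theorem of Bohnenblust (1938). An approximation constant that persists with unlimited data also occurs in density estimation (Bousquet et al., 2019).

## 2 From Residual Sets to Scenario-Centered Calibration

### 2.1 Problem Setup and Preliminaries

A *model* specifies a predictor $\hat f:\mathcal Z\to\mathbb R^d$ and, for each context $z$, a proper closed convex function $\Psi_z$ on $\mathbb R^d$. A decision $x\in\operatorname{dom}\Psi_z$ earns $\langle\theta,x\rangle-\Psi_z(x)$. We assume that the optimal value $A_z=\Psi_z^*$ is finite everywhere, as it is for compact feasible sets or strongly convex $\Psi_z$. All maps and selections are taken to be measurable.

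The pair $(z,\theta)$ has an unknown law $P$, and $\delta=\theta-\hat f(z)$ is its residual. We write regret as a function of the residual:
$$L_z(v;x):=A_z(\hat f(z)+v)+\Psi_z(x)-\langle \hat f(z)+v,x\rangle. \tag{1}$$
As a function of $x$, it is nonnegative, closed and convex, with compact sublevel sets. For any two decisions, $L_z(\cdot;x)-L_z(\cdot;y)$ is affine.

**The benchmark.** For nonempty Borel $K\subseteq\mathbb R^d$, let $R_z(K):=\inf_x\sup_{v\in K}L_z(v;x)$. This infimum is attained when finite. Define
$$V_\beta(K):=\inf\{t\ge0: P(\delta\in K,\ R_z(K)\le t)\ge1-\beta\},\qquad V_\beta^*:=\inf_K V_\beta(K). \tag{2}$$
Thus $V_\beta(K)$ is the regret level that robust optimization over $\hat f(z)+K$ certifies with probability $1-\beta$. The infimum covers every score that is a function of the residual. Sets $\hat f(z)+M(z)K$, for a fixed invertible scaling $M(z)$, reduce to this case by the substitution $x'=M(z)^\top x$. With one context, $V_\beta^*$ is the smallest achievable regret quantile, which is the benchmark of Anonymous (2026, Section 3.3).

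**The optimal factor.** For a policy $\pi$, let
$$Q_\alpha(\pi):=\inf\{t\ge0:P(L_z(\delta;\pi(z))>t)\le\alpha\}.$$
A procedure knows the model, receives $n$ i.i.d. pairs, and returns a possibly randomized policy $\hat\pi$. It is *$\Gamma$-competitive* if, for every $P$,
$$\Pr\{Q_\alpha(\hat\pi)\le\Gamma V_\beta^*\}\ge3/4. \tag{3}$$
Let $\Gamma^*(d,n)$ be the infimum of the finite $\Gamma$ for which every model in dimension $d$ admits such a procedure, with $\inf\varnothing=\infty$. Procedures may retrain the predictor and need not produce certificates. Our lower bounds therefore concern realized regret.

### 2.2 Residual Sets Cannot Compete with Their Own Class

The direct approach is to estimate the best set in (2). Our first result rules this out.

**Theorem 1** (Failure of set learning). *Let $d\ge2$, $n\ge1$ and $\alpha<1/2$.*

*(a) There is a model with polyhedral programs such that, for every rule mapping $n$ observations to a Borel set $\hat K$, some $P$ has $V_0^*=0$ and $\Pr\{V_\alpha(\hat K)\ge1\}\ge3/4$. Under this $P$, the residual is centered and independent of the context, and PTO has zero regret.*

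*(b) There are a linear program and a law $P$ with $V_0^*=0$ for which every set containing both the prediction and the realized parameter has minimax regret at least one.*

Part (a) shows that a decision-aware score can outperform every learned residual shape. Part (b) applies to exact-regret sets and to reflected FY sets with any reflection parameter, because both contain the prediction. A competitive score must use the program and must also be free to leave the prediction.

### 2.3 Decision-Aware Calibration with Scenario Centers

Let $S=(v_1,\dots,v_k)$ be a tuple of residuals, with repetitions allowed. Write $\mathbb E_S$ and $\operatorname{Var}_S$ for the mean and variance over its entries, and put $\rho_S(y):=\max_jL_z(v_j;y)$. A decision $x$ *protects $u$ with factor $\Gamma$* if
$$L_z(u;x)\le L_z(u;y)+(\Gamma-1)\rho_S(y)\qquad\text{for all decisions }y. \tag{4}$$
If $K$ contains $S$ and $u$, then (4) gives $L_z(u;x)\le\Gamma R_z(K)$. The decision $x$ does not need to know $K$.

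**Theorem 2** (Two scenario centers). *Fix a context and a tuple $S$.*

*(a) For $\kappa>1$, the program*
$$\min_x\ \operatorname{Var}_S L_z(\cdot;x)+\frac{1}{1+\kappa}\big(\mathbb E_SL_z(\cdot;x)\big)^2 \tag{5}$$
*is convex and has a solution, the* mean–variance center. *This center protects $u$ with factor $(3+\kappa)/2$ whenever*
$$g(u)^2\le\kappa^2\,\mathbb E_S g^2\qquad\text{for all affine }g. \tag{6}$$

*(b) There is a decision $x$, the* balanced center, *such that*
$$L_z(v_j;x)\le L_z(v_j;y)+\tfrac{d}{d+1}\rho_S(y)\qquad\text{for all }j,y. \tag{7}$$
*For $\tau\ge1$, it protects $u$ with factor $\tau+d/(d+1)$ whenever*
$$|g(u)|\le\tau\max_j|g(v_j)|\qquad\text{for all affine }g. \tag{8}$$

Conditions (6) and (8) involve neither the context nor the program. This is why dependence between contexts and residuals does no harm.

To measure how many scenarios are needed, define
$$\tau_d(N):=\sup\{\tau\ge1:\exists M\in\mathbb R^{N\times N},\ \operatorname{rank}M\le d,\ M_{ii}=1,\ |M_{ij}|\le1/\tau\ \ (i\ne j)\}. \tag{9}$$
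Noninteger $N$ is rounded up. This quantity is nonincreasing in $N$ and is infinite for $N\le d$.

**Proposition 1** (Scenario selection). *Let $T$ be a nonempty finite list in $\mathbb R^d$.*

*(a) For $k>d$, some $k$-tuple from $T$ satisfies (6) for every $u\in T$, with $\kappa_k^2:=k(d+2)/(k-d)$. For rational data it can be found in time polynomial in $k$ and the input size.*

*(b) If $N$ is an integer, $\tau=\tau_{d+1}(N)<\infty$ and $k\ge N/\epsilon$, some $k$-tuple from $T$ satisfies (8) for all but an $\epsilon$-fraction of $T$.*

**The procedure.** Set $\epsilon=(\alpha-\beta)/5$ and split the data into two halves of size $m$. Choose one of the two centers and any fixed reference policy $\pi_0$, such as PTO.

1. Each multiset of $k$ observations from the first half defines a policy, which returns the center of their residuals at the current context. These policies and $\pi_0$ are the candidates.
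2. For each candidate, find the least $t\ge0$ such that its regret exceeds $t$ on at most a $(\beta+2\epsilon)$-fraction of the first half. Let $\hat\pi$ minimize this value.
3. Evaluate the score $L_z(\delta;\hat\pi(z))$ on the second half. Let $\hat\eta$ be its $\lceil(m+1)(1-\alpha)\rceil$-th smallest value, or $+\infty$ if that rank exceeds $m$.

The calibrated set is the regret sublevel set of $\hat\pi(z)$. Its certificate $\hat\eta$ requires no search for worst-case parameters.

**Theorem 3** (Oracle inequality over all residual sets). *Let $0\le\beta<\alpha<1$ and $0<\zeta<1/2$. Use either*

- *the mean–variance center, with $k>d$, $\kappa=\kappa_k$ and $\Gamma=(3+\kappa_k)/2$; or*
- *the balanced center, with $k=\lceil N/\epsilon\rceil$ for an integer $N$ and $\Gamma=\tau_{d+1}(N)+d/(d+1)<\infty$.*

*If the data and the test pair are exchangeable, then $\Pr\{L_z(\delta;\hat\pi(z))\le\hat\eta\}\ge1-\alpha$. There is a universal $C_0$ such that, for i.i.d. data and*
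$$m\ge C_0\epsilon^{-2}\big(k\log(1/\epsilon)+\log(1/\zeta)\big),$$
*with probability at least $1-\zeta$,*
$$\max\{\hat\eta,\ Q_\alpha(\hat\pi)\}\le\min\{\Gamma V_\beta^*,\ Q_\beta(\pi_0)\}. \tag{10}$$

Taking $k=2d$ gives factor $(3+\sqrt{2d+4})/2$ from $O(d)$ observations at fixed slack. The second term of the minimum shows that the procedure also matches the reference policy, up to the same slack. That policy may be a separately calibrated reflected FY policy.

## 3 The Price of Refinement

We now show that the losses in Theorem 3 are necessary. Except in Section 3.3, fix $0\le\beta<\alpha<1/2$. The positive constants $c$ and $C$ depend only on these levels.

### 3.1 How Many Observations Does Refinement Need?

**Theorem 4** (The optimal factor). *For all $d\ge2$ and $n\ge1$,*
$$1+\tfrac12\,\tau_d(Cn)\ \le\ \Gamma^*(d,n)\ \le\ \tfrac{d}{d+1}+\tau_{d+1}(cn). \tag{11}$$

Upper bounds on $\tau_d$ thus give procedures, and low-rank matrices close to the identity give hard calibration problems.

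**Corollary 1** (Sample-size regimes). *Let $d\to\infty$, with $n=n(d)$.*

*(a) If $n\le cd$, then $\Gamma^*(d,n)=\infty$.*

*(b) If $n/d\to\infty$ and $n\le cd^{3/2}$, then $\Gamma^*(d,n)=(\frac12+o(1))\sqrt d$.*

*(c) For each fixed integer $p\ge2$, if $Cd\le n\le d^p$, then $\Gamma^*(d,n)=\Theta_p(\sqrt d)$. The lower bound holds for linear optimization over the fixed cube $[0,1]^d$.*

*(d) We have $\limsup\Gamma^*(d,n)<\infty$ if and only if $\liminf(\log n)/d>0$.*

Certifying a fixed decision needs a sample size independent of $d$. Competitive refinement needs a linear sample size, at which point the mean–variance center is optimal in order. Further polynomial increases in the data change only the constant.

### 3.2 Can More Data Remove the Loss?

**Theorem 5** (The large-sample limit). *Fix $d\ge2$ and let $r=\lceil(d+1)(1-\alpha)/(1-\beta)\rceil$. Then*
$$2-\frac1r\ \le\ \lim_{n\to\infty}\Gamma^*(d,n)\ \le\ 2-\frac1{d+1}. \tag{12}$$
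*In particular, the limit equals $2-1/(d+1)$ if $\alpha-\beta<(1-\beta)/(d+1)$.*

This is a worst-case statement, and the hard instance changes with $n$. Its mechanism is specific to regret. Just outside the convex hull of the observed residuals, an otherwise poor action may become optimal. This raises the regret of every reasonable decision there. The oracle knows which such point can occur and adjusts to it, while the procedure must hedge among $d+1$ possibilities.

### 3.3 Computing the Decision

Given its tuple, the mean–variance center requires $k$ nominal solves and one convex program. The enumeration of tuples is expensive, but it can be avoided when the benchmark discards little mass.

**Proposition 2** (Sampled candidates). *Let $0\le\beta<\alpha<1$, $0<\zeta<1/2$ and $k>d$. For a universal $C_1$, put*
$$b=\lceil C_1k\epsilon^{-1}\log(1/\epsilon)\rceil,\qquad J=\lceil2(1-\beta)^{-b}\log(4/\zeta)\rceil.$$
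*With $Jb+O(\epsilon^{-2}\log(J/\zeta))$ i.i.d. observations, the guarantees of Theorem 3 for the mean–variance center hold using only $\pi_0$ and $J$ candidates. Each candidate is found by Proposition 1(a).*

For fixed $\alpha$ and $\zeta$, $k=O(d)$ and $\beta=O(\log d/d)$, the numbers of observations and convex programs are polynomial in $d$. Some restriction on $\beta$ is necessary.

**Proposition 3** (Hardness). *Fix $0<\beta<\alpha<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time procedure is competitive with any finite factor, even for a linear program with one context.*

## 4 Conclusion and Discussion

The best residual uncertainty set cannot be approximated by another residual set uniformly over distributions. Its regret certificate can be approximated by learning a center and calibrating regret around it. At fixed coverage slack, the optimal loss is of order $\sqrt d$ for polynomial samples of size at least $Cd$, and it approaches a constant below two with unlimited data.

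Our benchmark uses one shape after a fixed context-dependent scaling. It does not include arbitrary context-dependent shapes. Between polynomial and exponential sample sizes, our estimates of $\tau_d$ do not match. For larger slack, the exact limit within (12) also remains open.

## A Proofs and Complementary Analysis

Unless stated otherwise, we specify a hard model by finite convex functions $A_z$, with $\Psi_z=A_z^*$ and $\hat f=0$. Two facts are used repeatedly. First, if $\phi\le A_z$ is affine with gradient $x$, then $x$ is a decision and
$$L_z(\cdot;x)\le A_z-\phi. \tag{13}$$
Second, for points $v_1,\dots,v_r$ with mean $\bar v$ and any decision $x$,
$$\frac1r\sum_jL_z(v_j;x)=\frac1r\sum_jA_z(v_j)-A_z(\bar v)+L_z(\bar v;x)\ \ge\ \frac1r\sum_jA_z(v_j)-A_z(\bar v). \tag{14}$$
This is the weak duality behind the adversarial barycenter of Anonymous (2026, Theorem 5).

### A.1 Residual Sets

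*Proof of Theorem 1.* (a) Let $W$ be the vertices of a regular $4N$-gon on a unit circle centered at the origin. Partition $W$ into $N$ squares, each consisting of two antipodal pairs. A uniform random $\sigma\in\{1,2\}^N$ chooses one pair from each square, and $K_\sigma$ is the union of the chosen pairs. Draw $\delta$ uniformly from $K_\sigma$ and, independently, $z$ uniformly from $W\setminus K_\sigma$.

For $z\in W$, put $b_z(v)=2+\Lambda(\langle z,v\rangle-1)$ and $A_z=\max\{0,b_z\}$. Choose $\Lambda$ so large that $b_z\le-2$ on $(W\setminus\{z\})\cup\{0\}$. The nominal decision is $0$, and it has zero regret on $K_\sigma$. Hence $V_0^*=0$.

If $\hat K$ contains both $\delta$ and $z$, then $b_z$ is nonpositive at their midpoint, and (14) gives $R_z(\hat K)\ge1$. Let $a$ and $a'$ be the fractions of $K_\sigma$ and $W\setminus K_\sigma$ that lie in $\hat K$. Then
$$P(\delta\in\hat K,\ R_z(\hat K)<1)\le a(1-a')\le\tfrac14+|a-a'|.$$
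The difference $a-a'$ is an average of $N$ terms in $[-1,1]$, one per square. The data touch at most $2n$ squares. Given the data and the rule's randomness, the remaining terms are independent and symmetric. Thus $\mathbb E|a-a'|\le2n/N+N^{-1/2}\le1/16$ for large $N$.

By Markov's inequality, the displayed probability is at most $1/2<1-\alpha$ with probability at least $3/4$. On that event $V_\alpha(\hat K)\ge1$. Some fixed $\sigma$ has the same property.

(b) Take the feasible segment $[-e_1,e_1]$, prediction $-e_1$, and $\theta=e_1$ almost surely. The set $K=\{2e_1\}$ gives $V_0^*=0$. The regrets of any decision under the parameters $e_1$ and $-e_1$ sum to two. □

### A.2 Scenario Centers

*Proof of Theorem 2.* We omit $z$.

(a) Put $a=1/(1+\kappa)$. On functions of the $k$ entries of $S$, define the Hilbert norm
$$\|\phi\|_a^2=\operatorname{Var}_S\phi+a(\mathbb E_S\phi)^2.$$
The variance in (5) is a convex quadratic in $x$, because $\Psi(x)$ is constant across scenarios. The mean is nonnegative, closed and convex, with compact sublevel sets. Hence (5) is convex and has a solution $x$.

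The set $\mathcal F=\{L(\cdot;y)+s:y\in\operatorname{dom}\Psi,\ s\ge0\}$ is an affine image of the epigraph of $\Psi$, so it is convex. Adding $s\ge0$ to a function with nonnegative mean cannot decrease its norm. Therefore $L(\cdot;x)$ is the point of least norm in $\mathcal F$.

Fix $y$, and write $g=L(\cdot;x)-L(\cdot;y)$, $\rho=\rho_S(y)$ and $\mu=\mathbb E_SL(\cdot;y)$. The projection inequality and the bounds $0\le L(\cdot;y)\le\rho$ on $S$ give
$$\|g\|_a^2\le\|L(\cdot;y)\|_a^2\le\mu\rho-(1-a)\mu^2\le\frac{\rho^2}{4(1-a)}=\frac{1+\kappa}{4\kappa}\rho^2.$$
Let $e=g(u)-\mathbb E_Sg$. Applying (6) to the affine function $g-\mathbb E_Sg+e/(\kappa^2-1)$ yields $e^2\le(\kappa^2-1)\operatorname{Var}_Sg$. By Cauchy–Schwarz,
$$g(u)\le\sqrt{1/a+\kappa^2-1}\,\|g\|_a=\sqrt{\kappa(1+\kappa)}\,\|g\|_a\le\frac{1+\kappa}{2}\rho.$$
This is (4) with $\Gamma=(3+\kappa)/2$.

(b) Put $\omega=d/(d+1)$. For each $y$, the decisions satisfying (7) form a compact convex subset of $\mathbb R^d$. By Helly's theorem, it suffices to satisfy (7) for any $d+1$ decisions $y_0,\dots,y_d$. Write $\rho_i=\rho_S(y_i)$.

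We claim that some probability vector $p$ satisfies
$$\sum_{i\ne j}p_i\rho_i\le\omega\rho_j\qquad\text{for all }j. \tag{15}$$
By the minimax theorem, it is enough to show that $\mu:=\min_i\rho_i(1-w_i)\le\omega\sum_jw_j\rho_j$ for every probability vector $w$. This is immediate if $\mu=0$. Otherwise all $w_j<1$, and convexity of $s\mapsto s/(1-s)$ gives
$$\sum_jw_j\rho_j\ge\mu\sum_j\frac{w_j}{1-w_j}\ge\mu\,\frac{d+1}{d}.$$
This proves (15). For $x=\sum_ip_iy_i$ and any entry $v$ of $S$, convexity and nonnegativity give
$$L(v;x)-L(v;y_j)\le\sum_{i\ne j}p_i\big(L(v;y_i)-L(v;y_j)\big)\le\omega\rho_j.$$
Thus a balanced center exists.

For this center and any $y$, the affine function $g=L(\cdot;x)-L(\cdot;y)$ takes values in $[-\rho,\omega\rho]$ on $S$, where $\rho=\rho_S(y)$. This interval has half-width $h\le\rho$. Applying (8) after subtracting its midpoint gives
$$g(u)\le\omega\rho+(\tau-1)h\le(\omega+\tau-1)\rho.\qquad\square$$

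*Proof of Proposition 1.* (a) We use the exchange argument of Madan et al. (2019) and Bhaskara et al. (2023). Choose coordinates on the affine hull of $T$, and write $\tilde v=(1,v)\in\mathbb R^D$, where $D\le d+1$. Start with a $k$-tuple containing an affine basis, and let $G=\sum_j\tilde v_j\tilde v_j^\top$. Replace an entry by a point of $T$ whenever this multiplies $\det G$ by more than $1+1/k$.

The process terminates. For rational data, all nonzero determinants have polynomial bit length, so the number of exchanges is polynomial.

Write $h_{uv}=\tilde u^\top G^{-1}\tilde v$. Replacing $v$ by $u$ multiplies the determinant by $(1-h_{vv})(1+h_{uu})+h_{uv}^2$. Moreover, $\sum_jh_{v_jv_j}=D$ and $\sum_jh_{uv_j}^2=h_{uu}$. Summing the $k$ stopping conditions gives
$$(k-D)(1+h_{uu})+h_{uu}\le k+1.$$
Hence $h_{uu}\le(D+1)/(k-D+1)\le(d+2)/(k-d)$. For $g(v)=w^\top\tilde v$, Cauchy–Schwarz gives $g(u)^2\le h_{uu}\,w^\top Gw=kh_{uu}\mathbb E_Sg^2$.

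(b) Draw $v_1,\dots,v_{k+1}$ independently and uniformly from $T$. Call $i$ *exposed* if some affine $g_i$ satisfies $|g_i(v_i)|>\tau\max_{j\ne i}|g_i(v_j)|$. If $N$ indices were exposed, the matrix $g_i(v_j)/g_i(v_i)$ on these indices would have rank at most $d+1$ and unit diagonal. Its other entries would have magnitude strictly below $1/\tau$, contradicting (9).

By symmetry, the last index is exposed with probability at most $(N-1)/(k+1)\le\epsilon$. Some value of $(v_1,\dots,v_k)$ therefore has the required property. □

### A.3 The Oracle Inequality

*Proof of Theorem 3.* Given the first half, the remaining scores are exchangeable. The usual rank argument proves marginal validity.

For a policy $\pi$, let $F_\pi(s)=P(L_z(\delta;\pi(z))>s)$, and let $\hat F_\pi$ be its empirical version on the first half.

*A good candidate exists.* Suppose $V_\beta^*<\infty$ and fix $t>V_\beta^*$. Choose $K$ such that the event $E=\{\delta\in K,\ R_z(K)\le t\}$ has probability at least $1-\beta$. By Hoeffding's inequality, except with probability $e^{-2m\epsilon^2}$, at most $(\beta+\epsilon)m$ observations in the first half lie outside $E$.

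Apply Proposition 1 to the residuals of the observations in $E$. The resulting tuple $S$ lies in $K$, and all but $\epsilon m$ of these observations satisfy (6) or (8), as appropriate. For each such observation, apply Theorem 2 with $y$ a minimax-regret decision for $K$ at its context. Its regret under the center of $S$ is at most $\Gamma t$. So some candidate $\pi$ has $\hat F_\pi(\Gamma t)\le\beta+2\epsilon$.

Likewise, $\hat F_{\pi_0}(Q_\beta(\pi_0))\le\beta+\epsilon$ except with probability $e^{-2m\epsilon^2}$. Put $t^*=\min\{\Gamma t,Q_\beta(\pi_0)\}$, omitting the first term if $V_\beta^*=\infty$. The selection rule gives $\hat F_{\hat\pi}(t^*)\le\beta+2\epsilon$.

*The candidates generalize.* For large $C_0$ we have $k\le\epsilon m/2$. Fix a multiset of $k$ indices and condition on those observations. Its policy $\pi$ is now fixed, and at least $m-k\ge m/2$ other observations remain i.i.d.

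The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality says that an empirical distribution function from $m'$ points has uniform error above $s$ with probability at most $2e^{-2m's^2}$ (Massart, 1990). Taking $s=\epsilon/2$ gives
$$F_\pi\le\hat F_\pi+\epsilon/2+k/m\le\hat F_\pi+\epsilon$$
at all thresholds, except with probability $2e^{-m\epsilon^2/4}$. The same bound applies to $\pi_0$.

There are $\binom{m+k-1}{k}\le(2em/k)^k$ multisets. This is at most $e^{m\epsilon^2/8}$ for large $C_0$. A union bound gives $F_{\hat\pi}(t^*)\le\beta+3\epsilon<\alpha$, and so $Q_\alpha(\hat\pi)\le t^*$.

*Calibration.* Except with probability $e^{-2m\epsilon^2}$, the number of scores in the second half that exceed $t^*$ is at most
$$(\beta+4\epsilon)m\le\alpha m-2\le m-\lceil(m+1)(1-\alpha)\rceil.$$
Hence $\hat\eta\le t^*$.

The failure probabilities sum to at most $\zeta$ for large $C_0$. The procedure does not depend on $t$, so letting $t\downarrow V_\beta^*$ and using continuity of probability proves (10). □

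### A.4 Lower Bounds and the Optimal Factor

**Lemma 1** (Hidden options). *Suppose that each of $N$ contexts $i$ has $\ell$ possible residuals $v_{i,1},\dots,v_{i,\ell}$. For $\sigma\in[\ell]^N$, let $K_\sigma=\{v_{i,\sigma_i}:i\in[N]\}$. Let $t,\Gamma>0$, and assume:*

1. *$R_i(K_\sigma)\le t$ for all $i$ and $\sigma$;*
2. *in each context, every decision has regret below $\Gamma t$ on at most $s$ of the $\ell$ options.*

*If $\gamma:=\frac{1-\alpha}{1-\beta}-\frac s\ell>0$ and $N\ge4n/\gamma^2$, then $\Gamma^*(d,n)\ge\Gamma$. When $\beta=0$, the hard model uses only the given contexts.*

*Proof.* Draw $\sigma$ uniformly. With probability $1-\beta$, let the context $i$ be uniform and let $\delta=v_{i,\sigma_i}$. With probability $\beta$, use an extra context with $\hat f=0$ and $\Psi(x)=\|x\|_2^2/2$. Its residual is uniform on $J$ points so far apart that no decision has regret below $\Gamma t$ at two of them. Choose $J$ with $\beta/J\le(1-\beta)\gamma/4$. By the first assumption, $V_\beta^*\le t$.

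Condition on the data and on the randomness used to select the policy. Let $W_i\in[0,1]$ be the probability that its regret in context $i$ is below $\Gamma t$. For unobserved contexts, the $\sigma_i$ remain independent and uniform. The corresponding $W_i$ are therefore independent, with means at most $s/\ell$.

If $Q_\alpha(\hat\pi)<\Gamma t$, then $1-\alpha\le\beta/J+(1-\beta)N^{-1}\sum_iW_i$. Since $n/N\le\gamma/4$, this forces
$$\frac1N\sum_{i\text{ unobserved}}W_i\ge\frac s\ell+\frac\gamma2.$$
By Hoeffding's inequality, this has probability at most $e^{-N\gamma^2/2}\le e^{-2}$. For some $\sigma$, condition (3) thus fails for every factor below $\Gamma$. □

Since $V_\beta^*\le V_0^*$, a lower bound for $\beta=0$ holds for every $\beta$. With two options and $s=1$, we may therefore use $\gamma=1/2-\alpha$.

*Proof of Theorem 4.* For the upper bound, let $N=\lceil cn\rceil$. If $\tau_{d+1}(N)$ is finite, then $N\ge2$, so $n\ge N/(2c)$. For small $c$, Theorem 3 applies to the balanced center with $\zeta=1/4$.

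For the lower bound, let $C=4/(1/2-\alpha)^2$ and $N=\lceil Cn\rceil$. The Gram matrix of $N$ pairwise nonparallel unit vectors in the plane shows that $\tau_d(N)>1$. Fix $1<\tau<\tau_d(N)$. Factoring a matrix in (9) gives points $v_i\in\mathbb R^d$ and linear functions $g_i$ such that
$$g_i(v_i)=\tau,\qquad |g_i(v_j)|\le1\quad(j\ne i).$$
Give context $i$ the options $\pm v_i$, indexed by $\sigma_i=\pm1$, and the convex value function
$$A_i(v)=\frac{|g_i(v)|}{2}+\frac{(|g_i(v)|-1)_+}{\tau-1}.$$
Apply (13) to the minorant $\sigma_ig_i/2$. The corresponding decision has regret at most one at $\sigma_jv_j$ for $j\ne i$, because the second term vanishes there. At $\sigma_iv_i$, its regret is at most $(\tau/2+1)-\tau/2=1$. Hence $R_i(K_\sigma)\le1$.

By (14), the average regret of any decision over $\pm v_i$ is at least $1+\tau/2$. Lemma 1 gives $\Gamma^*\ge1+\tau/2$. Let $\tau\uparrow\tau_d(N)$. □

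We need three estimates of $\tau_d$. The first is Alon's bound, and the other two use standard constructions.

**Lemma 2** (Matrix estimates).

*(a) If $s\ge1$ is an integer, $D=\binom{d+s}{s}$ and $N\ge2D$, then $\tau_{d+1}(N)\le(2D)^{1/(2s)}\le\sqrt{2e(1+d/s)}$.*

*(b) For integers $N\ge2$, $\tau_d(N)\ge\sqrt{d/(4\log N)}$.*

*(c) If $q$ is an odd prime with $q^2\le d$, then $\tau_d(q^3)\ge q-1$.*

*Proof.* (a) For a matrix $M$ in the definition of $\tau_{d+1}(N)$, the entrywise power $B=M^{\circ s}$ has rank at most $D$. Therefore
$$N^2=(\operatorname{tr}B)^2\le D\|B\|_F^2\le D(N+N^2\tau^{-2s}),$$
which gives $\tau^{2s}\le2D$. For the second inequality, use $D\le(e(1+d/s))^s$.

(b) Choose $N$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$. A given inner product exceeds $\sqrt{4\log N/d}$ in magnitude with probability at most $2N^{-2}$. A union bound gives the required Gram matrix.

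(c) We place signs on the lines of an affine plane, in the manner of Fickus et al. (2012). Let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. For $a,b,e\in\mathbb F_q$, define a vector indexed by $\mathbb F_q^2$:
$$u_{a,b,e}(x,y)=\mathbf 1\{y=ax+b\}\chi(x+e).$$
Its squared norm is $q-1$. Distinct vectors on the same line have inner product $\sum_x\chi(x+e)\chi(x+e')=-1$. Distinct lines meet at most once, so the other inner products have magnitude at most one. Normalize the Gram matrix. □

*Proof of Corollary 1.* (a) The lower bound in (11) is infinite when $Cn\le d$.

(b) Use the mean–variance center with $k=\lfloor c'n\rfloor$, for a small constant $c'$. Since $k/d\to\infty$, we have $\kappa_k=(1+o(1))\sqrt d$. This proves the upper bound.

By the prime number theorem, there is a prime $q\le\sqrt d$ with $q=(1-o(1))\sqrt d$. For small $c$, the condition $n\le cd^{3/2}$ implies $Cn\le q^3$. Theorem 4 and Lemma 2(c) give the lower bound.

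(c) The upper bound is Theorem 3 with $k=2d$. For the lower bound, we use the polynomial designs of Nisan & Wigderson (1994). Choose a prime $q\in[\sqrt d/2,\sqrt d]$, and index $q^2$ of the coordinates by $\mathbb F_q^2$. The feasible set is $[0,1]^d$.

For large $d$, the $N=q^{2p+1}$ polynomials of degree at most $2p$ have distinct graphs $G_i$. Each graph has $q$ points, and any two share at most $2p$ points. In context $i$, predict $0$ on $G_i$ and $-2$ elsewhere. The options are $\pm\mathbf 1_{G_i}$.

Given $\sigma$, choose $x=\mathbf 1_{G_i}$ if $\sigma_i=1$, and $x=0$ otherwise. This decision has zero regret at its own residual. At any other residual of $K_\sigma$, the coordinates outside $G_i$ have negative objective coefficients and contribute no regret. Within $G_i$, at most $2p$ coefficients are nonzero, and each contributes at most one. Hence $R_i(K_\sigma)\le2p$.

The regrets of any decision at the two options sum to at least $\sum_{j\in G_i}((1-x_j)+x_j)=q$. Since $N/d^p\to\infty$, Lemma 1 with $\beta=0$ gives a factor of at least $q/(4p)\ge\sqrt d/(8p)$.

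(d) If $(\log n)/d\to0$ along a subsequence, Theorem 4 and Lemma 2(b) show that $\Gamma^*$ diverges along it. Conversely, suppose $n\ge e^{\xi d}$ for some $\xi>0$ and all large $d$. Choose $\gamma>0$ with $\gamma\log(e(1+1/\gamma))<\xi$, and put $s=\lceil\gamma d\rceil$. Then $2\binom{d+s}{s}\le cn$ for large $d$. Theorem 4 and Lemma 2(a) give $\Gamma^*\le1+\sqrt{2e(1+1/\gamma)}$. □

*Proof of Theorem 5.* The limit exists because $\Gamma^*$ is nonincreasing in $n$. For fixed $d$, letting $s\to\infty$ in Lemma 2(a) shows that $\tau_{d+1}(N)\to1$. Theorem 4 gives the upper bound.

For the lower bound, note that $2\le r\le d+1$. Identify $\mathbb R^d$ affinely with the hyperplane $H=\{v\in\mathbb R^{d+1}:\sum_av(a)=1\}$. The unit vectors in $H$ form a sphere of dimension $d-1\ge1$ that contains $e_1,\dots,e_{d+1}$.

Fix $0<\xi<1/4$ and any $N$. Choose distinct points $v_{i,a}$ on this sphere, for $i\in[N]$ and $a\in[d+1]$, with $\|v_{i,a}-e_a\|_\infty\le\xi$. These are the options of context $i$. Let $W$ consist of all the options, together with the means of all sets of $r$ options from one context.

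Each point of $W\setminus\{v_{i,a}\}$ has inner product less than one with $v_{i,a}$. For large $\Lambda$, the affine function
$$b_{i,a}(v)=1+\Lambda(\langle v_{i,a},v\rangle-1)$$
therefore equals one at $v_{i,a}$ and is nonpositive on the rest of $W$. Define
$$A_i(v)=\max_av(a)+\sum_a\big(b_{i,a}(v)\big)_+.$$

Apply (13) to the minorant $v\mapsto v(\sigma_i)$. Its decision has regret at most one at $v_{i,\sigma_i}$, and at most $1+2\xi$ at the options of other contexts. Thus $R_i(K_\sigma)\le1+2\xi$.

At each option of context $i$, we have $A_i\ge2-\xi$. At the mean of any $r$ of them, $A_i\le1/r+\xi$. By (14), every decision has regret below $2-1/r-2\xi$ on at most $r-1$ options. The definition of $r$ gives $(r-1)/(d+1)<(1-\alpha)/(1-\beta)$. Taking $N$ large, Lemma 1 yields, for every $n$,
$$\Gamma^*(d,n)\ge\frac{2-1/r-2\xi}{1+2\xi}.$$
Let $\xi\downarrow0$. Finally, $r=d+1$ exactly when $\alpha-\beta<(1-\beta)/(d+1)$. □

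### A.5 Computation

*Proof of Proposition 2.* We use random blocks, as in Fischler & Bolles (1981). Draw $J$ independent blocks of size $b$, and apply Proposition 1(a) to each. Select among the resulting policies and $\pi_0$ on a fresh sample of size $m=O(\epsilon^{-2}\log(J/\zeta))$. Calibrate on another sample of that size.

Take $t$, $K$ and $E$ as in Appendix A.3. A block lies entirely in $E$ with probability at least $(1-\beta)^b$. Given this event, it is i.i.d. from $P(\cdot\mid E)$.

Fix a multiset of $k$ indices in the block, and consider the region of residuals satisfying (6). The probability that this region has conditional mass below $1-\epsilon$ and still contains the whole block is at most $(1-\epsilon)^{b-k}$. For large $C_1$,
$$(2eb/k)^k(1-\epsilon)^{b-k}\le1/2.$$
The region of the selected tuple does contain its block. So each block yields a policy with $F_\pi(\Gamma t)\le\beta+\epsilon$ with probability at least $(1-\beta)^b/2$. Some block does so except with probability $\zeta/4$.

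By DKW and a union bound, $|\hat F_\pi-F_\pi|\le\epsilon$ for all $J+1$ candidates, except with probability $\zeta/4$. The selected policy then satisfies $F_{\hat\pi}(t^*)\le\beta+3\epsilon$. The calibration step of Appendix A.3 completes the proof. □

*Proof of Proposition 3.* Guruswami & Raghavendra (2009) prove the following for all fixed $\beta,\gamma>0$. Given integer linear equations $a_i^\top u=b_i$, each in three variables, it is NP-hard to distinguish two cases:

- some integer assignment satisfies at least a $(1-\beta)$-fraction of the equations;
- no real assignment satisfies more than a $\gamma$-fraction.

Take $\gamma<1-\alpha$. By Cramer's rule, there is a bound $B$ of polynomial bit length such that every consistent subsystem has a solution in the box $\|u\|_\infty\le B$. Use one context, zero prediction, and the polytope
$$\{(u,s):\|u\|_\infty\le B,\ \ |a_i^\top u-b_i|\le s_i\le B'\ \text{ for all }i\},$$
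where $B'$ bounds all equation errors on the box. Let the objective be $-s_i$ for a uniformly random $i$. Each single equation is solvable, so the regret is $s_i$.

In the first case $V_\beta^*=0$. A competitive procedure then returns, with probability at least $3/4$, a point that satisfies at least a $(1-\alpha)$-fraction of the equations. This can be checked in polynomial time, and it is impossible in the second case. Hence $\mathrm{NP}=\mathrm{RP}$. □
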